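# A SHARP THRESHOLD FOR FINDING THIN, SUFFICIENTLY SMOOTH LINES AND SURFACES FROM THE RANKS OF NOISY DISCRETE DATA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A signal is observed with i.i.d. errors on a regular grid in $\mathbb R^{k+m}$. It is constant except for a jump on a tube around the graph of an unknown $\beta$-Hölder map $[0,1]^k\to\mathbb R^m$, $\beta\ge1$. The tube shrinks, the number of nodes across it grows, and the field of view is sufficiently tall. For $m\beta>k$ it is proved that there is a critical jump size, determined up to a factor $1+o(1)$. Above it, a distribution-free sliding window algorithm that uses only ranks detects and locates the tube, for every noise density with finite Fisher information. Below it, if the density satisfies a $\chi^2$ regularity condition, no method beats guessing in the worst case, even with the density known. The critical size depends on the noise only through the Fisher information. Its constant is given by a variational formula and is not evaluated. The exact cost of dividing the data into two groups is also found. The threshold is determined in order of magnitude for $m\beta<k$, and up to a logarithmic factor for $m\beta=k$.

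*Mathematics Subject Classification.* Primary 62G10; Secondary 62C20, 62H35.

*Key words and phrases.* Thin line detection, rank tests, sharp threshold, noisy data.

## 1. INTRODUCTION

We ask how faint a thin line or surface can be if it is still to be found from noisy values on a grid. We also ask what is lost when the noise law is unknown and one uses only the ordering of the values inside a sliding window.

Write $x=(y,z)\in\mathbb R^k\times\mathbb R^m$, where $k,m\ge1$. Put $p=k+m$, and let $|\cdot|$ be the maximum norm. The data are
$$u_i=D\,1_U(x_i)+n_i,\qquad U=\{(y,z):\ y\in[0,1]^k,\ |z-g(y)|\le\delta\},\tag{1.1}$$
where $D\ge0$, $1/h$ is an integer, and $x_i$ runs over the nodes of $h\mathbb Z^p$ in $[0,1)^k\times[-H-1,H+1]^m$. The graph of $g$ is denoted by $\Gamma$. We call $U$ a thin line, whatever the value of $k$. Our assumptions are these.

1) The numbers $\delta>0$, $\beta\ge1$, $L>0$ and $H\ge3L$ are given, and $g$ belongs to $\mathcal G=\{g:\ [g]\le L,\ |g|\le H\}$. Here $g\in C^{\lceil\beta\rceil-1}$, and $[g]$ is the least constant such that $g(y)$ differs from its Taylor polynomial of degree $\lceil\beta\rceil-1$ at any $y_0$ by at most $[g]\,|y-y_0|^\beta$.

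2) The errors $n_i$ are i.i.d. with an unknown continuous distribution function $F$, which absorbs any constant background. In statements about power, $F$ has an absolutely continuous density $f$ with $I=\int f'^2/f<\infty$.

3) A bound $\epsilon$ for the probability of false alarm is prescribed.

Limits are taken as $\delta\to0$ and $\delta/h\to\infty$, with $k,m,\beta,L,H,f$ fixed. Put
$$\ell=(\delta/L)^{1/\beta},\qquad M=\ell^k\delta^m h^{-p}.$$
Thus $\Gamma$ stays within $\delta$ of a polynomial graph over distances $\ell$, and $M\to\infty$ is the approximate number of nodes in a cell of volume $\ell^k\delta^m$.

Suppose that $m\beta>k$. This covers plane curves with $\beta>1$, Lipschitz curves in space, and hypersurfaces with $\beta>p-1$. We define a constant $\lambda_*=\lambda_*(k,m,\beta)\in(0,\infty)$ and show that
$$D_*=\frac{\lambda_*}{\sqrt{MI}}=\lambda_*\,I^{-1/2}L^{k/(2\beta)}\,h^{p/2}\,\delta^{-(m+k/\beta)/2}\tag{1.2}$$
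is a sharp threshold. Fix any $\theta\in(0,1)$.

*Above the threshold.* If $D\ge(1+\theta)D_*$, the algorithm of Section 2 detects the line and locates it to within $C\delta^{1/\beta}\log^3(1/\delta)$ (Theorem 1). It uses only ranks inside small windows and needs neither $f$ nor $D$. Its probability of false alarm over the whole image is at most $\epsilon$ for every continuous $F$.

*Below the threshold.* Assume in addition that $f>0$ and
$$\int\frac{(f(t-s)-f(t))^2}{f(t)}\,dt\le(I+o(1))s^2\quad\text{as }s\to0.\tag{1.3}$$
The normal, Laplace, logistic and Student densities, including the Cauchy density, satisfy (1.3). If $D\le(1-\theta)D_*$, every test is asymptotically powerless against some $g\in\mathcal G$, and $\Gamma$ cannot be estimated consistently. This remains so when $f$ and $D$ are known (Theorem 2).

Katsevich and Ramm [15] proposed to find edges and thin lines by ordering the values in a window, dividing them into two groups, and calibrating a functional of these groups by simulation. They studied consistency for a fixed jump and a locally flat line.

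For faint curved lines the closest result is due to Arias-Castro, Candès and Durand [1, Theorem 2 and Proposition 3]. For curves with $\beta\ge2$ in known normal noise, their upper and lower bounds differ by a factor of order $\log^{3/2}(1/h)$. They leave the lower bound for surfaces open. For point clouds near plane curves, [4] finds the threshold up to a constant factor. Algorithms for images are given in [19], [20], and lattice paths are studied in [2], [8]. The rank scan over intervals in [3] loses, in general, a constant factor. The nearest sharpness theorem we know is that of Junk and Lacoin [13] for directed polymers, which concerns one fixed distribution on paths.

This paper contributes 1) lower bounds for surfaces of every dimension, with no logarithmic loss unless $m\beta=k$; 2) a threshold that is sharp in the constant when $m\beta>k$; and 3) a proof that ranks in local windows attain this threshold. We do not compute $\lambda_*$, and we do not treat varying backgrounds. The algorithm is an asymptotic construction, with no claim of practical efficiency.

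Several ideas are borrowed. Chains of polynomial pieces come from [4], [5], and coarse graining from the theory of polymers [18]. The dual description of an optimal statistic is as in [9]. Priors with exponential intersection tails appear in [6], [2], and the low-degree expansion of a likelihood ratio in [17]. Our comparison of noise laws is a case of the tensorization of the "less noisy" order [21].

Section 2 describes the algorithm, and Section 3 defines $\lambda_*$. In Section 4 the algorithm is justified, and in Section 5 its optimality is proved. Section 6 treats the division into two groups and the case $m\beta\le k$. A random surface used in the lower bounds is constructed in the Appendix. The letters $c,C$ denote positive constants independent of $h,\delta,g$ and $D$. The inequalities of Hoeffding, Pinsker and Efron–Stein, and the Gaussian Poincaré inequality, can be found in [7].

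## 2. THIN LINE DETECTION ALGORITHM

A *detector* consists of three items.

1) Integers $T\ge1$ and $A\ge2T^\beta+2$. They define the model window $W_0=[0,T)^k\times[-A,A)^m$.

2) A score $a$. This is a nonconstant step function on $(0,1)$ with rational breakpoints and values, subsequently centered and scaled so that $\int a=0$ and $\int a^2=1$.

3) A functional $\varphi=\max(-B,\min(B,\Pi))$. Here $B$ is a positive integer, and $\Pi$ is a polynomial with rational coefficients in finitely many variables indexed by half-open dyadic cubes $\Delta\subset W_0$.

There are countably many detectors, and we number them once and for all. A detector is *active* if neither its number nor its $A$ exceeds $\log(1/\delta)$.

Fix an active detector and put $r=T\ell$, so that $Lr^\beta=\delta T^\beta$. Consider the cubes $Q=y_Q+[0,r)^k\subset[0,1]^k$ with $y_Q\in r\mathbb Z^k$. For $g\in\mathcal G$, write the Taylor polynomial at $y_Q$ as
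$$\delta T^\beta\sum_\alpha c_\alpha\big((y-y_Q)/r\big)^\alpha .$$
Let $n_0$ be the number of multi-indices in this sum. Round the coordinates of each $c_\alpha$ down to multiples of $1/n_0$, and call the resulting polynomial $g_Q$. Then
$$|g-g_Q|\le2\delta T^\beta\ \text{ on }Q,\qquad |g-g_Q|\le2^{\beta+1}\delta T^\beta\ \text{ on the neighbors of }Q.\tag{2.1}$$
The *window* of $g$ over $Q$ is $W=\tau^{-1}(W_0)$, where
$$\tau(y,z)=\big((y-y_Q)/\ell,\ (z-g_Q(y))/\delta\big).$$

A *block* is a cube composed of $\nu=\lceil\log^2(1/\delta)\rceil^k$ cubes $Q$. A *chain* is the family of windows of some $g\in\mathcal G$ over the cubes of a block. We take $\delta$ so small that blocks exist and all windows lie in the observed region.

Let us count the chains. The Taylor polynomials of $g\in\mathcal G$ are bounded by $H+L$ on the unit cube, so their coefficients are bounded. In particular, the functions in $\mathcal G$ are uniformly Lipschitz. A block and one of its polynomials $g_Q$ can therefore be chosen in at most $\delta^{-C}$ ways. By (2.1), once $g_Q$ is known, the coefficients $c_\alpha$ over a neighboring cube lie in a set of bounded diameter. Hence there is $\kappa=\kappa(k,m,\beta)$ such that each active detector has at most
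$$\delta^{-C}e^{\kappa\nu}\tag{2.2}$$
chains. It is essential that $\kappa$ does not depend on $T$.

*Step 1.* For each active detector and each of its windows $W$, compute the ranks $R_i$ of the values at the $N_W$ nodes of $W$. Let $N_\Delta$ be the number of nodes in $\tau^{-1}(\Delta)$, and put
$$S(\Delta)=\frac1{\sqrt M}\sum_{x_i\in W}\Big(1_\Delta(\tau x_i)-\frac{N_\Delta}{N_W}\Big)\,a\Big(\frac{R_i}{N_W+1}\Big).$$
The *evidence* of the window is
$$\mathcal E(W)=\varphi(S)-\log\langle e^{\varphi(S)}\rangle,\tag{2.3}$$
where $\langle\cdot\rangle$ denotes the average over all orderings of the nodes of $W$.

*Step 2.* The *value* of a chain is the mean evidence of its windows. Mark the chains whose value exceeds the number $\Lambda$ of Step 0. Declare a line present if some chain is marked, and let $\hat\Gamma$ be the union of the windows of all marked chains.

*Step 0.* Take for $\Lambda$ the least number such that, when $D=0$, the largest value of a chain exceeds $\Lambda$ with probability at most $\epsilon$.

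When $D=0$, all orderings of the data are equally likely. Thus $\Lambda$ does not depend on $F$, and it can be simulated as in [15].

## 3. THE THRESHOLD CONSTANT

For an integer $T\ge1$, let $\mathcal G_T$ be the set of $G:[0,T]^k\to\mathbb R^m$ with $[G]\le1$ and $|G|\le2T^\beta$. It is compact in the uniform norm. For continuous $G,G'$ put
$$U_G=\{(y,z):\ y\in[0,T]^k,\ |z-G(y)|\le1\},\qquad O(G,G')=\operatorname{vol}(U_G\cap U_{G'}).$$
Under $P_0$, let $X$ be Gaussian white noise on $[0,T]^k\times\mathbb R^m$. Under $P_G$, let it have in addition the drift $\lambda1_{U_G}$. For a probability measure $\pi$ on a compact set of functions $G$, the mixture $P_\pi=\int P_G\,d\pi$ has density
$$Z_\pi=\int\exp\big(\lambda X(U_G)-\tfrac12\lambda^2\operatorname{vol}U_G\big)\,d\pi(G)$$
with respect to $P_0$. Its Kullback–Leibler divergence from $P_0$ is $K(\pi,\lambda)=E_0Z_\pi\log Z_\pi$. Define
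$$K_T(\lambda)=\min_{\pi\text{ on }\mathcal G_T}K(\pi,\lambda),\qquad \lambda_*=\sup\Big\{\lambda\ge0:\ \sup_{T}K_T(\lambda)<\infty\Big\}.\tag{3.1}$$

We record some properties of $K$. It is convex in $\pi$. It is nondecreasing in $\lambda$, because $\lambda$ can be lowered by adding noise. It does not change if the same continuous function is added to every $G$, because this preserves $O$.

Next, $E_0Z_\pi Z_{\pi'}=\iint e^{\lambda^2O}d\pi\,d\pi'$. Hence weak convergence of $\pi$ implies convergence of $Z_\pi$ in $L^2$, and so convergence of $K$. In particular, the minimum in (3.1) is attained, and $\pi$ can always be approximated by finitely supported measures. Finally, Jensen's inequality gives, for any integrable statistic $\varphi$,
$$E_\pi\varphi-\log E_0e^\varphi\ \le\ K(\pi,\lambda)\ \le\ \log\iint e^{\lambda^2O}d\pi\,d\pi .\tag{3.2}$$

The next lemma provides a random surface that seldom runs close to any given one. It is proved in the Appendix.

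**Lemma 1.** *Let $0<\eta\le1$ and $2^n\le T<2^{n+1}$. Let $w_0,\dots,w_n>0$ have sum at most $1$, and put $e_j=2^{j(k-m\beta)}w_j^{-m}$. There is a random function $\Xi$ on $[0,T]^k$ with $[\Xi]\le\eta$ and $|\Xi|\le\eta T^\beta$ such that, for every continuous $G$,*
$$E\,e^{tO(\Xi,G)}\le e^{Cte_n}\qquad\text{for }0\le t\le c\Big/\sum_je_j .$$
*The constants depend only on $k,m,\beta,\eta$.*

If $m\beta>k$, take $w_j=(1-2^{-\sigma})2^{-\sigma j}$ with $\sigma=(m\beta-k)/(2m)$. The $e_j$ then decrease geometrically. So there is $t_0>0$, independent of $T$, such that
$$\sup_GE\,e^{t_0O(\Xi,G)}\to1\quad\text{as }T\to\infty.\tag{3.3}$$

**Lemma 2.** *If $m\beta>k$, then $0<\lambda_*<\infty$.*

*Proof.* Let $\pi$ be the law of $\Xi$ with $\eta=1$. Then (3.2) and (3.3) give $\lambda_*^2\ge t_0$.

A Hölder ball on the unit cube has $s$-entropy at most $Cs^{-k/\beta}$ in the uniform norm [16]. By scaling, $\mathcal G_T$ has a $1$-net $\{G_j\}$ of at most $e^{CT^k}$ elements. For $\varphi=\max_jX(U_{G_j})$ one has $\log E_0e^\varphi\le(C+2^{m-1})T^k$, while $E_G\varphi\ge\lambda T^k$ for all $G\in\mathcal G_T$. By (3.2), $\lambda_*\le C+2^{m-1}$. ∎

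## 4. JUSTIFICATION OF THE ALGORITHM

Let $d_H$ denote the Hausdorff distance.

**Theorem 1.** *a) For any continuous $F$ and any $g,D$, the probability of marking some chain all of whose windows miss $U$ is at most $\epsilon$. If $D=0$, the probability of marking any chain is at most $\epsilon$.*

*b) Let $m\beta>k$, $I<\infty$ and $\delta\le\epsilon<1$, and fix $\theta>0$. Uniformly over $g\in\mathcal G$ and $D\ge(1+\theta)D_*$, a line is declared present with probability $1-o(1)$, and*
$$P\big\{d_H(\hat\Gamma,\Gamma)\le C\delta^{1/\beta}\log^3(1/\delta)\big\}\ge1-\epsilon-o(1).$$

Two lemmas are needed. The first shows that above $\lambda_*$ a single window can supply more evidence than the cost $\kappa$ of continuing a chain. The second shows that ranks retain this evidence. Put
$$X^\circ(\Delta)=X(\Delta)-\frac{\operatorname{vol}\Delta}{\operatorname{vol}W_0}X(W_0).$$

**Lemma 3.** *If $\lambda>\lambda_*$, there are $T,A,\varphi$ as in Section 2 such that*
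$$\min_{G\in\mathcal G_T}E_G\varphi(X^\circ)-\log E_0e^{\varphi(X^\circ)}>\kappa+2.\tag{4.1}$$

*Proof.* Choose $T$ with $K_T(\lambda)>\kappa+3$. Let $\mathcal C$ be the space of bounded continuous functions of finitely many variables $X(\Delta)$, where $\Delta\subset[0,T)^k\times\mathbb R^m$ is dyadic. These variables generate the $\sigma$-field of $X$. The variational formula for the divergence therefore gives
$$K(\pi,\lambda)=\sup_{\varphi\in\mathcal C}\big(E_\pi\varphi-\log E_0e^\varphi\big).$$
The expression in parentheses is affine and weakly continuous in $\pi$, and it is concave and norm continuous in $\varphi$. The measures $\pi$ on $\mathcal G_T$ form a compact convex set. By the minimax theorem [22], the minimum over $\pi$ and the supremum over $\varphi$ commute. Thus some $\varphi\in\mathcal C$ satisfies
$$\min_GE_G\varphi(X)-\log E_0e^{\varphi(X)}>\kappa+3 .$$

The laws of the arguments of $\varphi$ under $P_0$ and the $P_G$ form a tight family. By the Weierstrass theorem we may replace $\varphi$ by a truncated rational polynomial and keep this inequality. Finally, $X(W_0)/\operatorname{vol}W_0\to0$ in probability as $A\to\infty$, uniformly over these laws. So (4.1) holds for large $A$. ∎

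Let $J=-(f'/f)\circ F^{-1}$ on $(0,1)$. Then $\int J=0$ and $\int J^2=I$. For the true $g$ and a cube $Q$, put $G_Q(y)=(g-g_Q)(y_Q+\ell y)/\delta$. By (2.1) and the definition of $\ell$, one has $G_Q\in\mathcal G_T$. The map $\tau$ takes $U\cap W$ onto $U_{G_Q}\cap W_0$.

**Lemma 4.** *Fix a detector, and let $D\sqrt M\int aJ\to\lambda\in(0,\infty)$. Then, uniformly in $g$ and $Q$, the window $W$ of the true $g$ over $Q$ satisfies*
$$E\,\mathcal E(W)=E_{G_Q}\varphi(X^\circ)-\log E_0e^{\varphi(X^\circ)}+o(1).$$

*Proof.* By compactness it suffices to consider sequences along which $G_Q\to G$ uniformly.

The images of the nodes under $\tau$ lie in columns spaced by $h/\ell\to0$. Within a column they form a translated lattice of step $h/\delta\to0$. The sections of $\Delta\cap U_{G_Q}$ are boxes, whose volumes are equicontinuous in $y$ over the base of $\Delta$. Hence
$$\frac{N_\Delta}M\to\operatorname{vol}\Delta,\qquad \frac{\#\{x_i\in U:\tau x_i\in\Delta\}}M\to\operatorname{vol}(\Delta\cap U_G).$$

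We use Hájek's theorem [11, V.1.6 and VI.2.4]. Consider $N$ independent observations with densities $f(\cdot-d_i)$. Assume either that all $d_i=0$, or that $\max|d_i-\bar d|\to0$ and $\sum(d_i-\bar d)^2$ has a positive finite limit. Let $\sum c_i=0$ and $\max c_i^2/\sum c_i^2\to0$. Then $\sum c_i\,a(R_i/(N+1))$ is asymptotically normal, with mean $\sum c_id_i\int aJ$ and variance $\sum c_i^2$.

Apply this to linear combinations of the $S(\Delta)$. With $d_i=D1_U(x_i)$, it shows that $S$ converges in law to $X^\circ$ under $P_G$. With $d_i=0$, it shows that for a random ordering $S$ converges to $X^\circ$ under $P_0$. Since $\varphi$ is bounded and continuous, both terms of (2.3) behave as claimed. ∎

*Proof of Theorem 1.* A chain that misses $U$ has the same value for the data $u_i$ as for the data $n_i$. So assertion a) follows from Step 0.

When $D=0$, the windows of a chain are independent and $Ee^{\mathcal E(W)}=1$. By Markov's inequality and (2.2), some chain has value above $\kappa+1$ with probability at most
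$$\log(1/\delta)\,\delta^{-C}e^{\kappa\nu}e^{-(\kappa+1)\nu}.$$
This is less than $\delta$ for small $\delta$. Therefore $\Lambda\le\kappa+1$.

To obtain the uniformity in b), it suffices to treat sequences along which $D\sqrt{MI}$ has a limit in $(\lambda_*,\infty]$. We claim that some fixed detector eventually satisfies
$$E\,\mathcal E(W)\ge\kappa+2\quad\text{for all windows of the true }g.\tag{4.2}$$

Suppose the limit is finite. Choose $a$ so close to $J/\sqrt I$ in $L^2$ that $\lambda=\lim D\sqrt M\int aJ$ exceeds $\lambda_*$. Lemmas 3 and 4 give (4.2).

Suppose the limit is infinite. Take an increasing two-valued score whose breakpoint $t$ satisfies $f(F^{-1}(t))>0$, so that $\int aJ>0$. Let $T=1$, $A=8$ and $\Delta_0=[0,1)^k\times[-4,4)^m$. Let $\Pi$ be the sum of the variables of the unit cubes in $\Delta_0$. Under $P_G$, the variable $\Pi(X^\circ)$ is normal with fixed variance and with mean at least $\lambda$. Also $E_0e^{\varphi(X^\circ)}$ is bounded independently of $B$. Hence (4.1) holds if first $B$ and then $\lambda$ are taken large.

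By Lemma 4, (4.2) then holds for the jump $D'=\lambda/(\sqrt M\int aJ)$, and eventually $D\ge D'$. Increasing the jump can only lower the ranks of the nodes outside $\tau^{-1}(\Delta_0)$. It therefore cannot decrease $\varphi(S)$. This proves (4.2) in both cases.

The chosen detector is eventually active. The evidences of the windows in a chain are independent and bounded by $2B$. By (4.2) and Hoeffding's inequality, a given chain of the true $g$ is left unmarked with probability at most $e^{-c\nu}$. There are at most $\delta^{-C}$ blocks, so with probability $1-o(1)$ all these chains are marked. Every point of $\Gamma$ is then within $Cr$ of $\hat\Gamma$.

By a), with probability at least $1-\epsilon$ every marked chain meets $U$. Any chain of an active detector has diameter at most $C(\nu^{1/k}T\ell+A\delta)$. This is at most $C\delta^{1/\beta}\log^3(1/\delta)$, since $T\le A\le\log(1/\delta)$. Theorem 1 is proved. ∎

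## 5. OPTIMALITY OF THE ALGORITHM

**Theorem 2.** *Let $m\beta>k$, let $f$ satisfy (1.3), and let $0<D\le(1-\theta)D_*$ with $\theta\in(0,1)$ fixed. The following holds even for procedures that know $f$ and $D$.*

*a) For any test with probability of false alarm at most $\epsilon$,*
$$\inf_{g\in\mathcal G}P\{\text{a line is declared present}\}\le\epsilon+o(1).$$

*b) For any estimator $\tilde\Gamma$ and any $\rho\to0$, one has $\inf_{g\in\mathcal G}P\{d_H(\tilde\Gamma,\Gamma)\le\rho\}\to0$.*

Definition (3.1) gives only a bounded divergence, and only for white noise. Lemma 5 improves "bounded" to "tending to zero". Lemma 6 passes to the grid and to general noise, with no error accumulating over the nodes.

**Lemma 5.** *Let $m\beta>k$, $0<\lambda<\lambda_*$ and $0<\eta\le1$. There are finitely supported measures $\pi_T$ with $K(\pi_T,\lambda)\to0$ as $T\to\infty$, on whose support*
$$[G]\le1+\eta,\qquad|G|\le(2+\eta)T^\beta,\tag{5.1}$$
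*and the values $G(0)$ lie in a cube of side $3\eta T^\beta$.*

*Proof.* Fix $\lambda_1\in(\lambda,\lambda_*)$. There are measures on $\mathcal G_T$ whose divergences at $\lambda_1$ are bounded in $T$. For each of them, some cube of side $\eta T^\beta$ contains $G(0)$ with probability at least $(\eta/5)^m$. Condition on this event. The density $Z$ grows at most by the factor $(5/\eta)^m$, so the divergences stay bounded.

Now add to $G$ an independent copy of the function $\Xi$ from (3.3). Adding a fixed function preserves $K$, and $K$ is convex. Hence the divergences stay bounded again. After approximation we obtain finitely supported measures $\pi$ with the required support properties such that
$$K(\pi,\lambda_1)\le K_0,\qquad\iint O^j\,d\pi\,d\pi\to0\quad(j=1,2,\dots).\tag{5.2}$$
The second relation follows from (3.3). Since $\pi$ is finitely supported, we may project $X$ onto the span of the functions $1_{U_G}$ and regard it as a finite-dimensional Gaussian vector.

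*Convergence in total variation.* Let $Z$ and $\tilde Z$ be the densities of the mixture at $\lambda_1$ and at $\lambda$. The component of $Z$ in the Hermite polynomials of degree $j$ satisfies
$$\|Z^{(j)}\|_2^2=\frac{\lambda_1^{2j}}{j!}\iint O^j\,d\pi\,d\pi\to0\qquad(j\ge1).\tag{5.3}$$
Put $s=\lambda/\lambda_1<1$. Let $\mathcal T$ be the Ornstein–Uhlenbeck operator, which multiplies the component of degree $j$ by $s^j$. It is a self-adjoint Markov operator, and $\tilde Z=\mathcal TZ$.

Let $|\psi|\le1$, and let $q$ be the part of $\mathcal T\psi$ of degree at most $d$. Then $\|q\|_2\le1$ and $\|\mathcal T\psi-q\|_2\le s^d$. Hypercontractivity [12, Chapter 5] gives $\|q^2\|_2\le3^d$. So by (5.3), for fixed $d$ and uniformly in $\psi$,
$$E_0Zq=E_0\psi+o(1),\qquad E_0Zq^2\le1+o(1).$$
By (5.2), $E_0Z1_{\{Z>R\}}\le(K_0+1)/\log R$ for $R>1$. Split according to whether $Z\le R$, and apply the Cauchy–Schwarz inequality on $\{Z>R\}$. This yields
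$$E_0Z\,|\mathcal T\psi-q|\le Rs^d+(2+o(1))\sqrt{\frac{K_0+1}{\log R}} .$$
Since $E_0\tilde Z\psi=E_0Z\,\mathcal T\psi$, the right-hand side bounds $|E_0\tilde Z\psi-E_0\psi|$ up to $o(1)$. Let $T\to\infty$, then $d\to\infty$, then $R\to\infty$. We obtain
$$E_0|\tilde Z-1|\to0.\tag{5.4}$$

*Convergence of the divergence.* Let $\bar U(X)\in L^2$ be the posterior mean of $1_{U_G}$. The quantity $K(\pi,\sqrt t)$ equals $\frac t2\operatorname{vol}U_G$ minus the mutual information between $G$ and $X$. The $t$-derivative of this information is half the minimal mean square error of estimating $1_{U_G}$, and that error is nonincreasing in $t$ [10]. Hence
$$\frac d{dt}K(\pi,\sqrt t)=\tfrac12E_\pi\|\bar U\|^2,$$
and this derivative is nondecreasing. From now on the drift is $\lambda$. By (5.2), $E_\pi\|\bar U\|^2\le2K_0/(\lambda_1^2-\lambda^2)$.

The gradient of $Y=\log\tilde Z$ is $\lambda\bar U$. The Poincaré inequality for each Gaussian measure $P_G$ therefore gives
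$$\int\operatorname{Var}_G(Y)\,d\pi(G)\le\lambda^2E_\pi\|\bar U\|^2\le C.\tag{5.5}$$

By (5.4) there are numbers $\zeta=\zeta_T\to0$ with $P_\pi\{|Y|>\zeta\}\le\zeta^2$. Call $G$ *good* if $P_G\{|Y|>\zeta\}\le\zeta$. The good functions have $\pi$-measure at least $1-\zeta$. For good $G$,
$$(E_GY-\zeta)\,P_G\{|Y|\le\zeta\}\le E_G(E_GY-Y)1_{\{|Y|\le\zeta\}}=E_G(Y-E_GY)1_{\{|Y|>\zeta\}}\le\sqrt{\zeta\operatorname{Var}_GY}.$$
Let $\pi_T$ be $\pi$ conditioned on the good functions. The density of $P_{\pi_T}$ is at most $\tilde Z/(1-\zeta)$. Using (5.5), we get
$$K(\pi_T,\lambda)\le\int E_GY\,d\pi_T-\log(1-\zeta)\le\zeta+C\sqrt\zeta-\log(1-\zeta)\to0.\qquad∎$$

**Lemma 6.** *Fix $0<\eta\le1$, and put $T=\lfloor(L/((1+\eta)^2\delta))^{1/\beta}\rfloor$. Let $\pi$ be finitely supported on functions satisfying (5.1). Let $v\in\mathbb R^m$, $|v|\le L$, and*
$$g(y)=v+(1+\eta)\delta\,G(Ty).$$
*Then $g\in\mathcal G$. Let $\mathcal L_\pi$ be the law of the data (1.1) when $G$ is drawn from $\pi$, and let $\mathcal L_0$ be the law of pure noise. If (1.3) holds, $D\to0$ and $\lambda\ge(1+\eta)^{p+1}D\sqrt{MI}$, then eventually*
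$$\mathrm{KL}(\mathcal L_\pi\|\mathcal L_0)\le K(\pi,\lambda).$$

*Proof.* One has $[g]\le(1+\eta)^2\delta T^\beta\le L$ and $|g|\le L+(2+\eta)L/(1+\eta)\le3L$. So $g\in\mathcal G$.

*Reduction to normal noise.* Let $p_0$ and $p_1$ be the densities of one observation off and on the line. Put $p_t=(1-t)p_0+tp_1$ and $\Psi(t)=\mathrm{KL}(p_t\|p_0)$. Then
$$\Psi(0)=\Psi'(0)=0,\qquad\Psi''(t)=\int\frac{(p_1-p_0)^2}{p_t}.$$
The last expression is convex in $t$. Applying (1.3) with $s=\pm D$ at the endpoints gives $\Psi''\le(I+o(1))D^2$ on $[0,1]$.

Let $\Psi_\mu$ be the same function for the pair $N(0,1)$, $N(\mu,1)$, where $\mu^2=(1+\eta)ID^2$. Any mixture of this pair has variance at most $1+\mu^2$. The Cauchy–Schwarz inequality, applied to the difference of the two means, gives $\Psi_\mu''\ge\mu^2/(1+\mu^2)$. Hence eventually $\Psi\le\Psi_\mu$ on $[0,1]$.

The law of pure noise is a product. So for each node $x_i$, the divergence of all the data equals the divergence of the data at the other nodes plus $E\Psi(t_i)$. Here $t_i$ is the conditional probability of $x_i\in U$ given those other data. Consequently, replacing the pair $p_0,p_1$ by $N(0,1),N(\mu,1)$ at one node cannot decrease the divergence, whichever pairs are used elsewhere. Make this replacement at every node in turn.

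*Reduction to white noise.* We use Kahane's inequality [14]. For a centered Gaussian vector $(V_G)$ and a convex function $\Phi$ of polynomial growth, the quantity
$$E\,\Phi\Big(\sum_G\pi(G)\,e^{V_G-EV_G^2/2}\Big)$$
does not decrease when the covariance matrix is replaced by an entrywise larger one. Take $\Phi(t)=t\log t$. For the covariance $\lambda^2O(G,G')$ this quantity is $K(\pi,\lambda)$. For the covariance $\mu^2\#\{x_i\in U\cap U'\}$, where $U,U'$ are the lines that correspond to $G,G'$, it is the divergence of the normal grid data.

The functions in $\mathcal G$ are uniformly Lipschitz and $h=o(\delta)$. So if $x_i\in U$, the cube $x_i+[0,h)^p$ lies in the tube of half-width $(1+\eta)\delta$ around $g$. Therefore
$$\mu^2\#\{x_i\in U\cap U'\}\le\mu^2h^{-p}(1+\eta)^m\delta^mT^{-k}\,O(G,G').$$
The factor in front of $O$ equals $(1+o(1))(1+\eta)^{1+m+2k/\beta}MID^2$. This is eventually at most $\lambda^2$, and the lemma follows. ∎

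*Proof of Theorem 2.* Take $\eta$ so small that $\lambda=(1+\eta)^{p+1}(1-\theta)\lambda_*<\lambda_*$. Apply Lemma 6 to the measures $\pi_T$ of Lemma 5. By Pinsker's inequality, for each $v$ the total variation distance between $\mathcal L_{\pi_T}$ and $\mathcal L_0$ tends to zero. This proves a).

For b), use the shifts $v_j=(4\eta Lj,0,\dots,0)$ with $0\le j\le1/(4\eta)$. For each $j$ the values $g(0)$ lie in a cube of side $3\eta L$. So surfaces belonging to different $j$ differ at $y=0$ by at least $\eta L$. By the Lipschitz bound, their Hausdorff distance is at least $c\eta$.

It follows that the events "$\tilde\Gamma$ is within $\rho$ of some surface of the $j$-th family" are eventually disjoint. One of them has $\mathcal L_0$-probability at most $4\eta$. Under the corresponding mixture its probability is at most $4\eta+o(1)$. Since $\eta$ is arbitrarily small, Theorem 2 is proved. ∎

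## 6. TWO GROUPS AND LESS SMOOTH SURFACES

The algorithms of [15] retain only a division of each window into two groups. We can determine what this costs. Fix a rational $\gamma\in(0,1)$, and put
$$\xi_\gamma=F^{-1}(1-\gamma),\qquad I_\gamma=\frac{f(\xi_\gamma)^2}{\gamma(1-\gamma)},\qquad a_\gamma=\frac{1_{(1-\gamma,1)}-\gamma}{\sqrt{\gamma(1-\gamma)}} .$$

**Theorem 3.** *Let $m\beta>k$, $I<\infty$ and $I_\gamma>0$. Replace $I$ by $I_\gamma$ in (1.2). Then Theorem 1 holds for the algorithm that uses only the score $a_\gamma$. Theorem 2 holds, without condition (1.3), for all procedures that see only the labels $1_{\{u_i>\xi_\gamma\}}$.*

*Proof.* The score $a_\gamma$ is increasing and two-valued, and $\int a_\gamma J=\sqrt{I_\gamma}$. It therefore serves in both cases of the proof of (4.2).

The labels are Bernoulli variables, with parameter $\gamma$ off the line and $\gamma+f(\xi_\gamma)D+o(D)$ on it. For them $\Psi''\le(I_\gamma+o(1))D^2$ on $[0,1]$. This is the only property of the noise used in Lemma 6. ∎

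For example, division at the median raises the critical jump by the factor $\sqrt{\pi/2}$ for normal noise. It costs nothing for Laplace noise.

When $m\beta\le k$, a coarse comparison of two regions is already optimal or nearly so. Put $D_0=h^{p/2}\delta^{-m}$. Since $m\le k$, one has $D_0\to0$.

**Theorem 4.** *Let $m\beta\le k$ and $I<\infty$, and fix $\epsilon\in(0,1)$.*

*a) If $D/D_0\to\infty$, a rank test with probability of false alarm at most $\epsilon$ has power $1-o(1)$, uniformly over $\mathcal G$.*

*b) Assume (1.3). Assertion a) of Theorem 2 holds if $m\beta<k$ and $D/D_0\to0$. It also holds if $m\beta=k$ and $(D/D_0)\log^{(m+1)/2}(1/\delta)\to0$.*

*Proof.* a) Call a node inner if $|z|\le H+1/2$, and outer otherwise. Consider the fraction of pairs of an inner and an outer node in which the inner value is the larger. Its mean is $1/2$ for pure noise. The difference of two errors has a continuous symmetric density that is positive at $0$. So in the presence of a line the mean is at least $1/2+c\delta^m\min(D,1)$. In both cases the variance is at most $Ch^p$, by the Efron–Stein inequality. Since $\min(D,1)/D_0\to\infty$, Chebyshev's inequality proves a).

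b) Take $\eta=1$, $T$ as in Lemma 6, and $\lambda=2^{p+1}D\sqrt{MI}$. Then $\lambda^2T^{k-m\beta}\le C(D/D_0)^2$.

If $m\beta<k$, apply Lemma 1 with $w_j=(1-2^{-\sigma})2^{-\sigma(n-j)}$, where $\sigma=(k-m\beta)/(2m)$. This gives $\sum e_j\le CT^{k-m\beta}$. If $m\beta=k$, take $w_j=1/(n+1)$, which gives $\sum e_j=(n+1)^{m+1}$.

In both cases $\lambda^2\sum e_j\to0$. By (3.2), the law of $\Xi$ has divergence $o(1)$. Approximate it by a finitely supported measure, and apply Lemma 6 and Pinsker's inequality. ∎

## APPENDIX

We prove Lemma 1. Fix a smooth function $\chi$ on $\mathbb R^k$ that equals $1$ on $[0,1]^k$ and is supported in $(-1,2)^k$. Let $\xi_{j,l}$ be independent and uniform on $[-1,1]^m$, and put
$$\Xi(y)=c_0\eta\sum_{j=0}^nw_j2^{j\beta}\sum_{l\in\mathbb Z^k}\xi_{j,l}\,\chi(2^{-j}y-l).$$
By scaling, the $j$-th inner sum is bounded by $C$ and has seminorm at most $C2^{-j\beta}$. Since $\sum w_j\le1$, a small $c_0$ ensures $[\Xi]\le\eta$ and $|\Xi|\le\eta T^\beta$.

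Let $\mathcal F_j$ be generated by the variables $\xi_{i,l}$ with $i\ge j$, so that $\mathcal F_{n+1}$ is trivial. For $y\in[0,T]^k$ put
$$v_j(y)=P\{|\Xi(y)-G(y)|\le2\mid\mathcal F_j\}.$$
Set $v_j=0$ elsewhere, and let $V_j=\int v_j\,dy$. Then $O(\Xi,G)\le2^mV_0$.

Let $j\ge1$. For each $y$ there is an $l$ with $\chi(2^{-(j-1)}y-l)=1$. Given all the variables except $\xi_{j-1,l}$, the vector $\Xi(y)$ is uniform on a cube of side $2c_0\eta w_{j-1}2^{(j-1)\beta}$. Hence $v_j\le C(w_{j-1}2^{(j-1)\beta})^{-m}$. For each cube $Q=2^j(l+[0,1)^k)$ it follows that
$$0\le Y_Q:=\int_Qv_j\,dy\le b_j,\qquad\text{where }b_0=1,\quad b_j=Ce_{j-1}\ \ (j\ge1).\tag{A.1}$$
In particular $V_{n+1}\le Ce_n$. Also $\sum b_j\le C\sum e_j$, because $e_0\ge1$.

Let $j\le n$. Given $\mathcal F_{j+1}$, the variable $Y_Q$ depends only on the $\xi_{j,l'}$ with $|l'-l|\le1$. Divide the cubes into $3^k$ classes according to $l$ modulo $3$. Within one class the $Y_Q$ are conditionally independent. Apply Hölder's inequality across the classes, and then the bound $e^x\le1+x+x^2$ for $0\le x\le1$. If $3^ktb_j\le1$, this gives
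$$E[e^{tV_j}\mid\mathcal F_{j+1}]\le\prod_QE\big[e^{3^ktY_Q}\mid\mathcal F_{j+1}\big]^{3^{-k}}\le\exp\big(t(1+3^ktb_j)V_{j+1}\big).\tag{A.2}$$

Put $s_0=2^mt$ and $s_{j+1}=s_j(1+3^ks_jb_j)$. If $t\le c/\sum e_j$ with $c$ small, then $2\cdot3^ks_0\sum b_j\le\log2$. By induction, $s_j\le2s_0$ and $3^ks_jb_j\le1$ for all $j$. Apply (A.2) with $s_j$ in place of $t$, successively for $j=0,\dots,n$. We obtain
$$E\,e^{tO(\Xi,G)}\le E\,e^{s_0V_0}\le e^{2s_0V_{n+1}}\le e^{Cte_n}.\qquad∎$$

## REFERENCES

1. E. Arias-Castro, E. J. Candès and A. Durand, *Detection of an anomalous cluster in a network*, Ann. Statist. **39** (2011), 278–304.
2. E. Arias-Castro, E. J. Candès, H. Helgason and O. Zeitouni, *Searching for a trail of evidence in a maze*, Ann. Statist. **36** (2008), 1726–1757.
3. E. Arias-Castro, R. M. Castro, E. Tánczos and M. Wang, *Distribution-free detection of structured anomalies: permutation and rank-based scans*, J. Amer. Statist. Assoc. **113** (2018), 789–801.
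4. E. Arias-Castro, D. L. Donoho and X. Huo, *Adaptive multiscale detection of filamentary structures in a background of uniform random points*, Ann. Statist. **34** (2006), 326–349.
5. E. Arias-Castro, B. Efros and O. Levi, *Networks of polynomial pieces with application to the analysis of point clouds and images*, J. Approx. Theory **162** (2010), 94–130.
6. I. Benjamini, R. Pemantle and Y. Peres, *Unpredictable paths and percolation*, Ann. Probab. **26** (1998), 1198–1211.
7. S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford Univ. Press, Oxford, 2013.
8. S. Chatterjee and O. Zeitouni, *Thresholds for detecting an anomalous path from noisy environments*, Ann. Appl. Probab. **28** (2018), 2635–2663.
9. P. Grünwald, R. de Heide and W. Koolen, *Safe testing*, J. Roy. Statist. Soc. Ser. B **86** (2024), 1091–1128.
10. D. Guo, S. Shamai and S. Verdú, *Mutual information and minimum mean-square error in Gaussian channels*, IEEE Trans. Inform. Theory **51** (2005), 1261–1282.
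11. J. Hájek and Z. Šidák, *Theory of Rank Tests*, Academic Press, New York, 1967.
12. S. Janson, *Gaussian Hilbert Spaces*, Cambridge Univ. Press, Cambridge, 1997.
13. S. Junk and H. Lacoin, *Strong disorder and very strong disorder are equivalent for directed polymers*, arXiv:2402.02562.
14. J.-P. Kahane, *Sur le chaos multiplicatif*, Ann. Sci. Math. Québec **9** (1985), 105–150.
15. A. I. Katsevich and A. G. Ramm, *Multidimensional algorithm for finding discontinuities of signals from noisy discrete data*, Math. Comput. Modelling **18** (1993), 89–107.
16. A. N. Kolmogorov and V. M. Tikhomirov, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk **14** (1959), no. 2, 3–86.
17. D. Kunisky, A. S. Wein and A. S. Bandeira, *Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio*, arXiv:1907.11636.
18. H. Lacoin, *New bounds for the free energy of directed polymers in dimension 1+1 and 1+2*, Comm. Math. Phys. **294** (2010), 471–503.
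19. K. Ni, S. Cao and X. Huo, *Fast and asymptotically powerful detection for filamentary objects in digital images*, arXiv:2009.09310.
20. N. Ofir, M. Galun, S. Alpert, A. Brandt, B. Nadler and R. Basri, *On detection of faint edges in noisy images*, arXiv:1706.07717.
21. Y. Polyanskiy and Y. Wu, *Strong data-processing inequalities for channels and Bayesian networks*, Convexity and Concentration, Springer, New York, 2017, pp. 211–249.
22. M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.
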